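# How Many Vectors Does Multiscale Diffusion on a Graph Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods diffuse a graph signal $x$ at many scales by storing some vectors and recombining them. We ask how many are needed to recover every $e^{-\tau\mathbf L}x$, $0\le\tau\le T$, with error $\varepsilon$ relative to its own norm, when the spectrum of $\mathbf L$ lies in $[0,2]$. For signals whose norm drops by a factor at most $e^{b}$, $b\ge1$, we give an explicit bound, attained by diffusions at well-chosen scales. It is optimal in the worst case, leading constant included, when $\log\log T\ll\log(1/\varepsilon)\ll T$. In this regime, arbitrary signals need $\sim\frac2\pi\sqrt{T\log(1/\varepsilon)}$ vectors, and a fixed bank of Gaussian filters attains this number. For smaller $b$, we determine the size of the best fixed bank up to constants. It can exceed the signal-adapted optimum by an unbounded factor.

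**Index Terms.** Graph diffusion, matrix exponential, relative error, Kolmogorov width, filter banks.

## I. Introduction

Graph wavelets [2] and structural node embeddings [3] apply a spectral filter to one signal at many scales. The basic example is the diffusion $w(\tau)=e^{-\tau\mathbf L}x$, where $\mathbf L$ is the Laplacian of a graph with $n$ nodes. After rescaling, we may assume that the spectrum of $\mathbf L$ lies in $[0,2]$ and that $\tau\in[0,T]$.

Marcotte et al. [1] compute $K+1$ Chebyshev vectors once, and obtain every scale as a linear combination of them. They control the squared error $\eta$ relative to the *output* energy $\|w(\tau)\|^2$. Their specific bound uses the fact that, on a graph,

$$\|w(\tau)\|^2\ge a_1^2/n,\qquad a_1=\textstyle\sum_i x_i. \tag{1}$$

Both the memory and the cost of each additional scale are proportional to the number of shared vectors, and their bounds require $K>T/2-1$. We ask how small this number can be if the shared vectors are chosen freely.

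Throughout, we write

$$\varepsilon=\sqrt\eta=e^{-\ell},\quad \ell\ge1,\qquad H=\log\Big(2+\frac{T}{b+\ell}\Big),$$

where $b$ is an upper bound on the *decay* $\log(\|x\|/\|w(T)\|)$. One can always take $b=2T$. By (1), one can take $b=\frac12\log n$ for nonnegative signals.

Earlier work mostly concerns errors relative to the *input*. The optimal polynomial degree for that problem is known [4]. Non-polynomial bases do much better: $O(\ell\log T)$ functions represent all the decaying exponentials, see [5] and, for the underlying singular values, [6], [7]. Applied with tolerance $\varepsilon e^{-b}$, these results give $O((b+\ell)\log T)$ vectors for our problem. Güttel and Shao [8] address decaying outputs through a prescribed weight $\tau^\gamma$ in rational approximation. For the related row-normalized exponential kernels of softmax attention, a square-root growth of the rank is known at fixed tolerance in dimension one [9]. We know of no sharp result for output-relative errors, nor of one that describes the role of the decay.

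We make two contributions. The first is the bound

$$\Phi(T,b,\ell)=\inf_{s>0,\ 0<\theta<\pi/2}\ \frac{\ell\log(1+T/s)+(b+2s)\log\sec\theta}{\pi\theta}. \tag{2}$$

For every signal with decay at most $b$, a set of $(1+O(\ell^{-1/3}))(\Phi+\ell)$ diffusions reproduces all the scales (Theorem III.3). In the regime

$$\ell\to\infty,\qquad T/\ell\to\infty,\qquad \log\log T=o(\ell),\qquad b\ge1, \tag{R}$$

no choice of vectors improves on $(1-o(1))\Phi$ in the worst case (Theorem IV.2). The main instances under (R) are as follows.

| Decay | Optimal number of vectors |
|---|---|
| $b\ll \ell H$ | $\sim\frac{2}{\pi^2}\,\ell H$ |
| $\ell H\ll b\ll T$ | $\sim\frac1\pi\sqrt{2b\ell H}$ |
| $b\ge T$ | $\sim\frac2\pi\sqrt{T\ell}$ |

For nonnegative signals, the second line replaces the earlier $O(\log n\log T)$ by $O(\sqrt{\ell\log n\log T})$. The lower bound already holds for Dirac signals on weighted graphs with $n\ge(T/\eta)^5$ nodes (Theorem IV.3).

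The second contribution concerns filters that are fixed in advance, as the Chebyshev polynomials are. Under (R) and for $b\le2T$, the best such bank has size of order $H\sqrt{\ell(b+\ell)}$ (Theorem IV.4). Adapting to the signal therefore gains a factor of order $\min(\sqrt H,\sqrt{1+b/\ell})$.

Section II collects scalar tools. Section III derives the generic and the signal-specific upper bounds, and Section IV proves their tightness. The symbols $O$ and $\asymp$ hide absolute constants.

## II. Scalar tools

### A. A Gaussian expansion of the exponential

The next lemma applies the trapezoidal rule [11] to the Gaussian integral behind positive random features [10].

**Lemma II.1.** *Let $T,\Lambda>0$. There are positive functions $c_j,g_j$, $1\le j\le r$, with*

$$r\le\tfrac1\pi\sqrt{2T\Lambda(\ell+2)}+\tfrac2\pi(\ell+2)+3,$$

*such that $|e^{-\tau\lambda}-\sum_jc_j(\tau)g_j(\lambda)|\le\frac\varepsilon2e^{-\tau\lambda}$ on $[0,T]\times[0,\Lambda]$.*

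*Proof.* Put $X=\tau\sqrt{\Lambda/T}$, $Y=-\lambda\sqrt{T/\Lambda}$ and $m=(X+Y)/2$, so that $|m|\le\sqrt{T\Lambda}/2$. Let $h=\pi/\sqrt{2(\ell+2)}$. Poisson summation gives

$$h\sqrt{2/\pi}\sum_{j\in\mathbb Z}e^{-2(jh-m)^2}=1+2\sum_{k\ge1}e^{-k^2(\ell+2)}\cos(2\pi km/h),$$

which is within $\varepsilon/3$ of $1$. Keep the indices with $|jh|\le\sqrt{T\Lambda}/2+h+\sqrt{(\ell+2)/2}$. Their number obeys the stated bound. By comparison with the Gaussian integral, the other terms contribute at most $e^{-\ell-2}\le\varepsilon/6$. Finally, multiply by $e^{XY}=e^{-\tau\lambda}$ and note that each term separates:

$$e^{XY}e^{-2(jh-m)^2}=e^{-2j^2h^2}\,e^{2jhX-X^2/2}\,e^{2jhY-Y^2/2}.\qquad\blacksquare$$

### B. Counting points in a strip

Let $G$ be the Green function of the strip $\mathcal S=\{|\operatorname{Im}z|<\pi/2\}$. For real $u,v$,

$$G(u,v)=\log\coth\tfrac{|u-v|}2,\qquad\int_{\mathbb R}G(u,v)\,du=\tfrac{\pi^2}2 .$$

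Call a function $F$ on $\mathcal S$ a *barrier* if it is a finite-valued positive mixture of minima of finitely many positive harmonic functions. A barrier is superharmonic and inherits Harnack's inequality:

$$F(z')\le\tfrac{1+\delta}{1-\delta}F(z),\qquad\delta=e^{-G(z,z')}.$$

The following is a discrete form of the domination principle [12].

**Lemma II.2.** *Let $F$ be a barrier. Let $u_1,\dots,u_N$ be distinct reals such that $F(u_j)\ge\ell$ and $\sum_{i\ne j}G(u_j,u_i)\le F(u_j)$ for all $j$. Then*

$$N\le\big(1+O(\ell^{-1/3})\big)\frac2{\pi^2}\int_{\mathbb R}F(u)\,du .$$

*Proof.* Let $\kappa=2+\sqrt\ell$, $G_\kappa=\min(G,\kappa)$ and $\Delta_j=\{G(\cdot,u_j)\ge\kappa\}$. We claim that

$$G_\kappa(z,v)\le\big(1+O(\tfrac{\log\kappa}{\kappa})\big)G(u_j,v)\qquad(z\in\Delta_j,\ v\in\mathcal S).$$

Map $\mathcal S$ conformally onto the unit disc with $u_j\mapsto0$, so that $|z|\le e^{-\kappa}$. If $|v|\le\kappa e^{-\kappa}$, then $G(0,v)\ge\kappa-\log\kappa$, and the claim follows. Otherwise $G(\cdot,v)$ is positive and harmonic in the disc of radius $\kappa e^{-\kappa}$, and Harnack's inequality proves the claim.

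Hence $U=\sum_iG_\kappa(\cdot,u_i)$ satisfies, for $z\in\Delta_j$,

$$U(z)\le\kappa+\big(1+O(\tfrac{\log\kappa}{\kappa})\big)F(u_j)\le\big(1+O(\ell^{-1/3})\big)F(z).$$

Outside the discs $\Delta_j$, the function $U$ is harmonic, and it tends to $0$ at the boundary and at both ends of $\mathcal S$. By the maximum principle, the last inequality holds throughout $\mathcal S$. Integrate it over $\mathbb R$, using $\int G_\kappa(u,v)\,du=\pi^2/2-O(e^{-\kappa})$. $\blacksquare$

### C. The rate function

For $\alpha,\ell>0$, set

$$\Xi(\alpha,\ell)=\min_{0<\theta<\pi/2}\frac{\ell+\alpha\log\sec\theta}{\theta}.$$

Thus $\Phi=\frac1\pi\inf_s\Xi(b+2s,\ \ell\log(1+T/s))$. The minimizing angle satisfies

$$\ell=\alpha(\theta\tan\theta-\log\sec\theta),\qquad\Xi(\alpha,\ell)=\alpha\tan\theta. \tag{3}$$

The function $\Xi$ is concave and homogeneous of degree one. We have $\Xi\sim2\ell/\pi$ as $\alpha/\ell\to0$, and $\Xi\sim\sqrt{2\alpha\ell}$ as $\alpha/\ell\to\infty$. Consequently $\Xi\asymp\ell+\sqrt{\alpha\ell}$, and

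$$\Xi(\alpha',\ell')\sim\Xi(\alpha,\ell)\quad\text{if }\ell'\sim\ell\text{ and }\alpha'-\alpha=o(\alpha+\ell). \tag{4}$$

## III. Sharing vectors across scales

Let $\mathcal C_b$ be the class of pairs $(\mathbf L,x)$ with decay at most $b$, where $\mathbf L$ is symmetric, of any size, with spectrum in $[0,2]$. A subspace $V$ is *accurate* for $(\mathbf L,x)$ if

$$\operatorname{dist}(w(\tau),V)\le\varepsilon\|w(\tau)\|\qquad\text{for all }\tau\in[0,T].$$

We study two numbers.

- $r_{\rm ad}(T,b,\ell)$ is the least $r$ such that every pair in $\mathcal C_b$ has an accurate subspace of dimension at most $r$.
- $r_{\rm fix}(T,b,\ell)$ is the least $r$ for which there are functions $g_1,\dots,g_r$ such that $\operatorname{span}\{g_j(\mathbf L)x\}$ is accurate for every pair in $\mathcal C_b$.

Clearly $r_{\rm ad}\le r_{\rm fix}$. Only the spectral measure of $x$ matters. Every finitely supported measure on $[0,2]$ arises on a graph, for instance on disjoint edges of weights $\lambda_k/2$. Restricting $\mathbf L$ to weighted graph Laplacians therefore changes neither number.

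### A. Generic bounds from fixed filters

**Corollary III.1.** *For all $T>0$ and $b\ge0$,*

$$r_{\rm fix}\le\tfrac2\pi\sqrt{T(\ell+2)}+\tfrac2\pi(\ell+2)+3\qquad\text{and}\qquad r_{\rm fix}=O\big(H\sqrt{\ell(b+\ell)}\big).$$

*Proof.* The first bound is Lemma II.1 with $\Lambda=2$.

For the second, let $b_1=b+\ell+1$. Use the same lemma on $[0,b_1]\times[0,2]$ for $\tau\le b_1$. For $\tau\in[t,2t]$, with $t=b_1,2b_1,4b_1,\dots$, use it on $[0,2t]\times[0,b_1/t]$ and extend the filters by zero. For $\lambda>b_1/t$ the error is then at most $e^{-b_1}\le\frac\varepsilon2e^{-b}$. The total error is at most $\frac\varepsilon2\|w(\tau)\|+\frac\varepsilon2e^{-b}\|x\|\le\varepsilon\|w(\tau)\|$. There are $O(H)$ banks, each with $O(\sqrt{\ell b_1})$ filters. $\blacksquare$

For example, the Stanford bunny experiment of [1] has $T\simeq390$ after rescaling, and $\eta=10^{-5}$. For these values the first bound gives at most $42$ filters, valid for every signal. The bounds of [1] require $K>194$.

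### B. Specific bounds from the energy decay

Call a set of scales *$\varepsilon$-independent* if, for each of its members $\tau$, the distance from $w(\tau)$ to the span of the other diffusions in the set is at least $\varepsilon\|w(\tau)\|$.

**Lemma III.2.** *For a pair in $\mathcal C_b$, every $\varepsilon$-independent subset of $[0,T]$ has at most $(1+O(\ell^{-1/3}))(\Phi+\ell)$ elements.*

*Proof.* Normalize $\|x\|=1$, and fix $s>0$ and $0<\theta<\pi/2$.

*Step 1: a convex majorant.* For complex $\zeta$ we have $\|w(\zeta)\|=\|w(\operatorname{Re}\zeta)\|$. The function $\log\|w(t)\|$ is convex on $\mathbb R$, with slopes in $[-2,0]$. Let $\psi$ agree with it on $[0,T]$, equal $-2t$ for $t<0$, and be constant for $t>T$. Then $\psi$ is convex and $\|w(\zeta)\|\le e^{\psi(\operatorname{Re}\zeta)}$. The measure $\sigma=\psi''$ is carried by $[0,T]$, and

$$\psi(t)=\psi(T)+\int(y-t)_+\,d\sigma(y),\qquad\int d\sigma=2,\qquad\int y\,d\sigma=-\psi(T)\le b. \tag{5}$$

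*Step 2: a barrier.* Let $k=2\theta/\pi$. The map $\zeta(z)=se^{kz}-s$ sends $\mathcal S$ onto a sector of half-angle $\theta$. It sends $[0,d]$ onto $[0,T]$, where $d=k^{-1}\log(1+T/s)$.

For $y\in[0,T]$, let $P_y^\pm$ be the Poisson integrals in $\mathcal S$ of the boundary values of $(y-\operatorname{Re}\zeta)_\pm$. Both are positive. Since $k<1$, both converge, and $P_y^+-P_y^-=y-\operatorname{Re}\zeta$. Therefore

$$E_y:=P_y^+-(y-\operatorname{Re}\zeta)_+=\min(P_y^+,P_y^-).$$

Put $E=\int E_y\,d\sigma(y)$. By (5), the Poisson integral of the boundary values of $\psi(\operatorname{Re}\zeta)$ is $\psi(\operatorname{Re}\zeta)+E$. The function

$$F=E+\ell\min\big(1,\operatorname{Re}e^{z},\operatorname{Re}e^{d-z}\big)$$

is a barrier, and equals $E+\ell$ on $[0,d]$.

*Step 3: the Jensen inequality.* Let $\tau_j=\zeta(u_j)$, $1\le j\le N$, be $\varepsilon$-independent, and fix $j$. There is a unit vector $v$ such that $f(z)=v^\top w(\zeta(z))$ vanishes at every $u_i$ with $i\ne j$, and $|f(u_j)|\ge e^{\psi(\tau_j)-\ell}$. The function $f$ is analytic and bounded in $\mathcal S$, and $|f|\le e^{\psi(\operatorname{Re}\zeta)}$ on the boundary. The Poisson–Jensen inequality gives

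$$\log|f(u_j)|+\sum_{i\ne j}G(u_j,u_i)\le\psi(\tau_j)+E(u_j).$$

Hence $\sum_{i\ne j}G(u_j,u_i)\le F(u_j)$, and Lemma II.2 applies.

*Step 4: the integral of $F$.* For boundary data symmetric about the real axis, the Poisson kernel on that axis is $\pi^{-1}\operatorname{sech}$. With $g(u)=(y+s-se^{ku})_+$ and $c=k^{-1}\log\sec\theta$, we obtain

$$E_y(u)=\frac1\pi\int_{\mathbb R}\big[g(u-c+t)-g(u)\big]\operatorname{sech}t\,dt .$$

Since $g$ decreases from $y+s$ to $0$, we have $\int[g(u-a)-g(u)]\,du=a(y+s)$ for every real $a$. Thus $\int E_y=c(y+s)$, and (5) yields $\int F\le c(b+2s)+\ell(d+2)$. Multiplying by $2/\pi^2$ gives the quotient in (2), plus $4\ell/\pi^2$. It remains to optimize $s$ and $\theta$. $\blacksquare$

**Theorem III.3.** *Every pair in $\mathcal C_b$ has an accurate subspace spanned by at most $(1+O(\ell^{-1/3}))(\Phi+\ell)$ diffusions $w(\tau_j)$, with $\tau_j\in[0,T]$.*

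*Proof.* We combine greedy selection [14] with the volume argument of [13]. Let $\hat w=w/\|w\|$. Start from $S=\emptyset$, and repeat the first of the following rules that applies.

1. Remove a scale $\tau\in S$ for which $\hat w(\tau)$ is within $\varepsilon/2$ of the span of the others.
2. Add a scale $\tau\in[0,T]$ for which $\hat w(\tau)$ is farther than $\varepsilon$ from the current span.

Let $N$ be the bound of Lemma III.2 for the tolerance $\varepsilon/2$. It has the stated form, because replacing $\ell$ by $\ell+\log2$ multiplies $\Phi$ by at most $1+1/\ell$. Whenever rule 1 does not apply, $|S|\le N$. So $|S|\le N+1$ at all times.

Let $\operatorname{vol}(S)\le1$ be the volume spanned by the vectors $\hat w(\tau)$, $\tau\in S$. Each step multiplies $\operatorname{vol}(S)(\sqrt2/\varepsilon)^{|S|}$ by at least $\sqrt2$. The process therefore stops after $O(N\ell)$ steps. At that point $|S|\le N$ and the span is accurate. $\blacksquare$

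The selection uses only the energy curve, since $\langle w(\tau),w(\tau')\rangle=\|w(\frac{\tau+\tau'}2)\|^2$.

It is also compatible with [1]. If the span of the $K+1$ Chebyshev vectors is accurate, then projecting an accurate $V$ onto it at most doubles the tolerance. The $r$ shared vectors can thus be taken among combinations of the Chebyshev vectors. Assembling one scale then costs $O(rn)$ operations instead of $O(Kn)$. We do not claim to reduce the number of products with $\mathbf L$.

## IV. Tightness of the bounds

We allow spectral measures with a density, and discretize them as follows. Round the eigenvalues up to the grid $\{2k/M:1\le k\le M\}$, where $M=\lceil2T/\varepsilon\rceil$. This changes each $w(\tau)$ by at most $\varepsilon\|w(\tau)\|$, raises the decay by at most $\varepsilon$, and leaves at most $M$ atoms.

### A. Arbitrary subspaces

For $\alpha,t>0$, let $u_t$ be the unit vector of $L^2(0,\infty)$ proportional to $y^{\alpha-1/2}e^{-ty}$. Then $u_t^2$ is the Gamma density with shape $2\alpha$ and mean $\alpha/t$.

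**Lemma IV.1.** *Let $\ell\to\infty$ and $\alpha\ge e^{-o(\ell)}$. Suppose that a subspace is within $O(\varepsilon)$ of $u_t$ for all $\log t$ in an interval of length $D$. Then its dimension is at least $(1-o(1))\,\Xi(\alpha D,\ell D)/\pi$.*

*Proof.* With $v=\log(t/t')$, the beta integral gives

$$\langle u_t,u_{t'}\rangle=\operatorname{sech}^{2\alpha}(v/2)=\int_{\mathbb R}e^{iv\xi}p(\xi)\,d\xi,\qquad p(\xi)=\frac{|\Gamma(\alpha+i\xi)|^2}{\sqrt\pi\,\Gamma(\alpha)\Gamma(\alpha+\frac12)}.$$

Log-convexity of $\Gamma$ gives $p(0)\ge(\pi\alpha)^{-1/2}$. By [16, (5.8.3)],

$$p(0)/p(\xi)=\prod_{k\ge0}\big(1+\xi^2/(\alpha+k)^2\big).$$

In particular, $p$ decreases with $|\xi|$.

Take $\ell'\ge1$ and $\xi=\Xi(\alpha,\ell')=\alpha\tan\theta$, as in (3). The factor with $k=0$ equals $\sec^2\theta$. The logarithm of the remaining product is at most $\int_\alpha^\infty\log(1+\xi^2/y^2)\,dy=2\ell'$. Hence

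$$2\xi p(\xi)\ge2\sqrt{\alpha/\pi}\,\sin\theta\cos\theta\,e^{-2\ell'}.$$

By (3) and the convexity of $\tan$, we have $\frac12\alpha\theta\tan\theta\le\ell'\le\alpha\theta\tan\theta$. If $\theta\le\pi/4$, this gives $\sqrt\alpha\sin\theta\cos\theta\ge\frac12$. If $\theta>\pi/4$, it gives $\sin\theta\cos\theta\ge\pi\alpha/(16\ell')$. Since $\alpha\ge e^{-o(\ell)}$, we can choose $\ell'\sim\ell$ such that $\varepsilon^2=o(\xi p(\xi))$.

Now take $N\ge D\xi/\pi$ values of $\log t$ in the interval, with spacing $\pi/\xi$. By Parseval's identity on $[-\xi,\xi]$, the Gram matrix of the corresponding vectors is at least $2\xi p(\xi)\,\mathbf{Id}$. Their squared distances to a subspace of dimension $r$ therefore sum to at least $2\xi p(\xi)(N-r)$. This sum is $O(N\varepsilon^2)$, so $r\ge(1-o(1))N$. We conclude by (4). $\blacksquare$

Consider the function

$$\beta(D)=\frac{D-1+e^{-D}}{\cosh D-1}=\frac{\int_0^1(1-t)e^{-Dt}\,dt}{\int_0^1(1-t)\cosh(Dt)\,dt}.$$

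It decreases from $1$ to $0$ on $(0,\infty)$.

**Theorem IV.2.** *Under* (R), $r_{\rm ad}\sim\Phi$. *More explicitly:*

1. *If $b/T\to0$, then $\Phi\sim\frac1\pi\Xi(b,\ell H)$.*
2. *If $b/T\to\beta(D)$ with $0<D<\infty$, then $\Phi\sim\frac2\pi\sqrt{T\ell}\;\frac{D/2}{\sinh(D/2)}$.*
3. *If $\liminf b/T\ge1$, then $\Phi\sim\frac2\pi\sqrt{T\ell}$.*

*Proof.* By passing to subsequences, it suffices to treat these three cases. Let $X$ denote the asserted equivalent, and note that $\ell=o(X)$. In view of Theorem III.3, it is enough to prove that $\Phi\le(1+o(1))X$ and $r_{\rm ad}\ge(1-o(1))X$.

The lower bounds share one construction. Given $\alpha,s>0$ and $y_0\ge0$, let $J=[y_0,y_0+2]$. Let $\mathbf L$ be multiplication by $y-y_0$ on $L^2(J)$, and let $x=u_s\mathbf 1_J$. Then

$$w(\tau)=e^{\tau y_0}\Big(\frac s{s+\tau}\Big)^{\alpha}u_{s+\tau}\mathbf 1_J. \tag{6}$$

Suppose that a subspace is accurate for the discretized pair. It then yields a subspace of no larger dimension that is within $O(\varepsilon)$ of $u_t$, for every $t\in[s,s+T]$ such that $u_t^2$ has mass at most $\varepsilon^2$ outside $J$.

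*Case 1.* Here $H\to\infty$. The choice $s=(b+\ell)/H$ in (2), together with (4), gives $\Phi\le(1+o(1))X$.

For the lower bound, take
$$y_0=0,\qquad s=b+\ell,\qquad D=\log(1+T/s)\sim H,\qquad\alpha=(b-\tfrac12)/D.$$
For $t\ge s$, Chernoff's inequality bounds the mass outside $J$ by $2^{2\alpha}e^{-2t}\le\varepsilon^2$. By (6), the decay is at most $\alpha D+o(1)\le b$. Moreover $\alpha\ge1/(2D)=e^{-o(\ell)}$ by (R). Lemma IV.1 and (4) give $r_{\rm ad}\ge(1-o(1))X$.

*Cases 2 and 3.* For a fixed $D>0$, put

$$\alpha=\frac T{\cosh D-1},\qquad s=\frac T{e^D-1},\qquad y_0=\frac\alpha{s+T}.$$

Direct computation shows that

$$\log(1+T/s)=D,\qquad\alpha/s=y_0+2,\qquad y_0T=2s,\qquad\alpha D-2s=\beta(D)T .$$

In Case 2, this value of $s$ in (2) gives $\Phi\le(1+o(1))D\sqrt{2\alpha\ell}/\pi=(1+o(1))X$. Letting $s\to\infty$ in (2) gives $\Phi\le\frac2\pi\sqrt{T\ell}$ for all parameters, which covers Case 3.

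For the lower bound, fix any $D$ with $\beta(D)<\liminf b/T$, and fix a small $\delta>0$. The mean of $u_{s+T}^2$ is $y_0$, so its mass on $J$ tends to $1/2$. By (6), the decay is at most $\beta(D)T+O(1)\le b$.

For $se^\delta\le t\le(s+T)e^{-\delta}$, the mean of $u_t^2$ lies in $[y_0e^\delta,(y_0+2)e^{-\delta}]$. By Chernoff's inequality, the mass outside $J$ is at most $2e^{-c(\delta)\alpha}$ with $c(\delta)>0$. This is less than $\varepsilon^2$, because $\alpha/\ell\to\infty$. Lemma IV.1 yields

$$r_{\rm ad}\ge(1-o(1))\frac{(D-2\delta)\sqrt{T\ell}}{\pi\sinh(D/2)} .$$

Let $\delta\to0$. Then let $D$ decrease to its value in Case 2, or to $0$ in Case 3. $\blacksquare$

### B. Dirac signals

**Theorem IV.3.** *Assume* (R) *with $b=\frac12\log n$ and $n\ge(T/\eta)^5$. Consider weighted graphs on $n$ nodes whose combinatorial Laplacian has spectrum in $[0,2]$. Every nonnegative signal on such a graph has an accurate subspace of dimension $(1+o(1))\Phi$. Some Dirac signal on a connected such graph requires dimension $(1-o(1))\Phi$.*

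*Proof.* The upper bound follows from (1) and Theorem III.3. For the lower bound, we reproduce a given trajectory on a hierarchical graph (cf. [15]).

*Step 1: the graph.* Give the edge $\{i,j\}$ the weight $c_{\max(i,j)}$. For $2\le j\le n$, the vector $(1,\dots,1,1-j,0,\dots,0)$, with $j-1$ ones, is an eigenvector with eigenvalue $\Lambda_j=jc_j+\sum_{k>j}c_k$. We have $\Lambda_n=nc_n$ and $\Lambda_j-\Lambda_{j+1}=j(c_j-c_{j+1})$. So every positive nonincreasing sequence $(\Lambda_j)$ is obtained with positive weights. The Dirac signal at node $1$ has spectral mass $\frac1{j-1}-\frac1j$ on the $j$th eigenvector, and mass $1/n$ on the constant vector.

*Step 2: the target.* Let $q=\varepsilon^2/(2M)$ and $A=\log(1/(q\varepsilon^2))\le\log(6T)+5\ell$. For $0<\delta\le\frac12$, set

$$\tau_0=\frac A{4\delta},\qquad T'=(1-\delta)(T-\tau_0),\qquad b'=b-1-\frac A{2\delta}.$$

Take any pair with $\|x\|=1$ and decay at most $b'$ on $[0,T']$. Round its spectral measure to $\sum_{k=1}^M m_k\delta_{\lambda_k}$, with $\lambda_k=2k/M$. Define

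$$\nu_k=(1-\delta)\lambda_k,\qquad\gamma=qe^{-4(1-\delta)\tau_0},\qquad p_k=\gamma m_ke^{2\tau_0\nu_k},$$

and let $y(\tau)=(\sqrt{p_k}\,e^{-\tau\nu_k})_k$. On $[\tau_0,T]$, the curve $y$ is a reparametrization of $\sqrt\gamma$ times the rounded trajectory. We have $\sum_kp_k\le q$, and on this interval

$$\tfrac1n=\varepsilon^2\gamma e^{-2b'-2}\le\varepsilon^2\|y\|^2,\qquad e^{-4\tau}\le\tfrac1qe^{-4\delta\tau_0}\|y\|^2=\varepsilon^2\|y\|^2. \tag{7}$$

*Step 3: matching the masses.* Let $F_k=1/n+p_1+\dots+p_k\le2q$ and $n_k=\lceil1/F_k\rceil$, for $0\le k\le M$. Choose $\Lambda_j=\nu_k$ for $n_k<j\le n_{k-1}$, and $\Lambda_j=2$ for $j\le n_M$.

The Dirac signal then has mass $\tilde p_k=1/n_k-1/n_{k-1}$ at $\nu_k$. Since $0\le F_k-1/n_k\le F_k^2$, we get $|\tilde p_k-p_k|\le F_k^2$. Also $F_ke^{-2\tau\nu_k}\le1/n+\|y\|^2\le2\|y\|^2$. Therefore

$$\sum_k(\sqrt{\tilde p_k}-\sqrt{p_k})^2e^{-2\tau\nu_k}\le4qM\|y\|^2=2\varepsilon^2\|y\|^2 .$$

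The components at the eigenvalues $0$ and $2$ are controlled by (7). Up to an isometry, the diffused Dirac signal is thus within $2\varepsilon\|y\|$ of $y$ on $[\tau_0,T]$. A subspace that is accurate for it yields one for the original pair, with tolerance $5\varepsilon$ and no larger dimension. So some Dirac signal requires at least $r_{\rm ad}(T',b',\ell-\log5)$ vectors.

*Step 4: the choice of $\delta$.* Pass to a subsequence along which $b/T$ converges in $[0,\infty]$, and note that $A=o(T)$.

If the limit is positive, take $\delta=\sqrt{A/T}$. Then $T'\sim T$ and $b'=b-o(T)$.

If the limit is zero, take $\delta=\frac12$. Then $T'\sim T/2$, and $b'\ge1$ because $n\ge(T/\eta)^5$. Moreover $b-b'=O(\ell+H+\log(b+\ell))=o(b+\ell H)$.

In both cases, the formulas of Theorem IV.2 and (4) give $r_{\rm ad}(T',b',\ell-\log5)\sim\Phi(T,b,\ell)$. $\blacksquare$

### C. Fixed filter banks

**Theorem IV.4.** *Under* (R) *and for $b\le2T$,*

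$$r_{\rm ad}\asymp\ell H+\sqrt{b\ell H},\qquad r_{\rm fix}\asymp H\sqrt{\ell(b+\ell)} .$$

*If moreover $b\ge T$, then $r_{\rm fix}\sim r_{\rm ad}\sim\frac2\pi\sqrt{T\ell}$.*

*Proof.* Everything except the lower bound on $r_{\rm fix}$ follows from Corollary III.1 and Theorem IV.2. For that bound, it suffices to show that the ratio to the stated order cannot tend to zero along a sequence. If $b/\ell$ or $T/b$ is bounded along a subsequence, the two stated orders agree there, and $r_{\rm fix}\ge r_{\rm ad}$ is enough. We may thus assume that $b/\ell\to\infty$ and $T/b\to\infty$.

*Step 1: an entrywise estimate.* Let $g_1,\dots,g_r$ be a valid bank. Fix $\tau$ and a finite set of eigenvalues. For any probability measure $\mu$ on this set, the measure $(1-e^{-2b})\mu+e^{-2b}\delta_0$ has decay at most $b$. Hence

$$\min_c\int\Big[\big(e^{-\tau\lambda}-\textstyle\sum_jc_jg_j(\lambda)\big)^2-\varepsilon^2\big(e^{-2\tau\lambda}+2e^{-2b}\big)\Big]d\mu\le0 .$$

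The integral is convex in $c$ and linear in $\mu$, and $\mu$ ranges over a compact simplex. By the minimax theorem, one vector $c(\tau)$ works for all these eigenvalues, up to an arbitrarily small slack. On any finite grid we therefore obtain a matrix $B$ of rank at most $r$ with

$$|B(\tau,\lambda)-e^{-\tau\lambda}|\le2\varepsilon(e^{-\tau\lambda}+e^{-b}). \tag{8}$$

*Step 2: the grid.* Let $k=\lfloor\sqrt{b\ell/8}/\pi\rfloor$, $I=1+\lfloor\log_8(T/2b)\rfloor$ and $N=Ik$. For $0\le i<I$ and $0\le j<k$, take

$$\tau_{ij}=8^ib\,(1+j/k),\qquad\lambda_{ij}=8^{-i-1}(2-j/k).$$

For large $\ell$, all entries of $B$ are at most $2$ in modulus. If $i>i'$, then $\tau_{ij}\lambda_{i'j'}\ge b$, so the entries of the block $(i,i')$ are at most $2e^{-b}$ in modulus. Let $B_0$ be the block triangular matrix obtained by replacing these blocks with zero.

*Step 3: the diagonal blocks.* In these blocks $\tau\lambda\le b/2$, so (8) is a relative error of at most $4\varepsilon$. The exact block has the form $D_1QD_2$, where $D_1,D_2$ are positive diagonal matrices and

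$$Q_{jj'}=e^{-h^2(j-j')^2/2},\qquad h^2=\frac b{8k^2}\ge\frac{\pi^2}{\ell},\qquad\det(D_1D_2)\ge e^{-bk/2}.$$

By Poisson summation, the symbol of the Toeplitz matrix $Q$ is at least

$$\frac{\sqrt{2\pi}}he^{-\pi^2/(2h^2)}\ge\frac{\sqrt{2\pi}}he^{-\ell/2}.$$

An entrywise relative perturbation of size $4\varepsilon$ has norm at most $4\varepsilon(1+\sqrt{2\pi}/h)$, and $h\to0$. So the perturbed $Q$ has all its singular values above $e^{-\ell}$. It follows that

$$|\det B_0|\ge e^{-(b/2+\ell)N}.$$

*Step 4: the rank.* All singular values of $B_0$ are at most $2N$. All but $r$ of them are at most $\|B-B_0\|\le2Ne^{-b}$. Comparing with the determinant gives

$$(N-r)\,b\le N\big(b/2+\ell+\log2N\big).$$

Here $\ell=o(b)$, and $\log N=O(\log b+\log\log T)=o(b)$. Thus $r\ge(\frac12-o(1))N$, and $N\asymp H\sqrt{b\ell}$. $\blacksquare$

## V. Conclusion

In the regime (R), formula (2) gives the worst-case number of vectors that must be shared across diffusion scales, with its leading constant. Diffusions at selected scales attain it, and these scales can be chosen from the energy curve alone. For arbitrary signals, a fixed Gaussian bank is asymptotically as good. When the decay is limited, as it is for nonnegative signals, fixed banks lose a factor of order $\min(\sqrt H,\sqrt{1+b/\ell})$.

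The upper bounds hold for all $T$ and all $\ell\ge1$, whereas tightness is proved only under (R). We have not determined the leading constant of $r_{\rm fix}$ for $b<T$, nor the sharp behavior when $\ell$ is bounded or comparable to $T$. All statements assume exact arithmetic.
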